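# The complexity of a fixed-parameter modified barrier method for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with a $d\times d$ semidefinite constraint and an optimal multiplier of bounded trace. We count the exact minimizations of the logarithmic modified barrier function that are needed to reach accuracy $\epsilon$, when the barrier parameter $k$ is fixed and these minimizations are the only access to the problem. Let $\theta=k\epsilon$. For large $d$ and $d^{-4}\le\theta\le10^{-4}$, the best deterministic choice of multipliers requires, in the worst case and up to powers of $\ln d$,
$$\min\{\theta^{-1},\ d^{1/4}\theta^{-1/2},\ d^{2/3}\theta^{-1/3}\}$$
minimizations. In the same range and sense, this is also the first-order complexity of minimizing, to accuracy $\theta$, a convex function of a real density matrix that is 1-smooth relative to the von Neumann entropy.

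## Introduction

A semidefinite constraint requires a symmetric matrix depending on the variables to be positive semidefinite. A list of scalar inequalities is the case of a diagonal matrix. A modified barrier method relaxes the constraint by an amount $1/k$ and adds a weighted logarithmic barrier for the relaxed constraint to the objective. It minimizes the sum, revises the weights, or multipliers, and repeats.

Polyak [1] introduced these methods for scalar constraints. Jensen and Polyak [2] proved, under boundedness assumptions, that $k$ can be left at any positive value even if the convex program is degenerate, provided the primal iterates are averaged. They gave no rate. Polyak and Teboulle [3] obtained an $O(1/T)$ estimate for the dual values after $T$ subproblems. Multiplier methods for semidefinite constraints were developed in [4, 5].

We ask how much can be gained by choosing the multipliers differently while keeping both the subproblem and $k$. For the quadratic augmented Lagrangian, Güler's acceleration [6] improves $1/T$ to $1/T^2$. Yan and He [7] accelerated nonquadratic multiplier methods, but under a triangle scaling inequality that relative entropy does not satisfy uniformly.

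The question belongs to the theory of relatively smooth functions, in which mirror descent has error $O(\ln d/T)$ for the entropy [8, 9]. Dragomir et al. [10] showed that acceleration is impossible for a general reference function. The closest result to ours is due to Aguirre and Ostrovskii [11]. They proved an $\Omega(1/T)$ bound for the entropy when $T=O(\sqrt d)$, and transferred it to matrices by a diagonal embedding. That leaves open the range from $\sqrt d$ steps to $d^2$ steps, the latter being the order of the dimension of the multiplier space.

We determine the worst-case count throughout this range, up to powers of $\ln d$. For large $d$ and $\theta=k\epsilon$ there are three regimes.

| Accuracy | Number of subproblems | Attained by |
|---|---|---|
| $d^{-1/2}\le\theta\le10^{-4}$ | $\theta^{-1}$ | Algorithm 1 |
| $d^{-5/2}\le\theta\le d^{-1/2}$ | $d^{1/4}\theta^{-1/2}$ | Algorithm 2, Rule I |
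| $d^{-4}\le\theta\le d^{-5/2}$ | $d^{2/3}\theta^{-1/3}$ | Algorithm 2, Rule II |

The first line is essentially contained in [8, 9, 11]. Our contribution is the upper and lower bounds in the other two lines.

Several ingredients come from elsewhere. Algorithm 2 is an accelerated level method in the manner of Lan [12], and the regularizer $\operatorname{tr}Z^{1/2}$ appears in [13]. Rule II adapts the Steiner point estimate of Bubeck et al. [14]. Slowly moving centers and fast rates on $\ell_1$ balls are studied in [15–17]. The lower bound uses staggered offsets as in [11, 18], and a device related to the wall of [19]. The main new ideas are the step-size restarts of Rule I and a construction that hides a separate Euclidean problem in each of many rows of a matrix.

We count exact subproblem solutions and treat all other computation as free. The lower bounds concern deterministic methods. We first set up the problem and treat the basic update, then give the faster updates, and finally prove the lower bounds.

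## Convergence for semidefinite programming problems

All matrices are real, symmetric, and of order $d\ge20$. We write $\langle X,Y\rangle=\operatorname{tr}XY$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Constants in $O(\cdot)$ are absolute. The relative entropy is
$$D(U\|Q)=\operatorname{tr}(U\ln U-U\ln Q-U+Q).$$
It is jointly convex [20]. We also use that $\ln t$ and $t^s$, $0\le s\le1$, are operator monotone, and that $t^{-1/2}$ is operator convex and operator decreasing [21].

The program is
$$\min f(x)\quad\text{subject to}\quad A(x)\succeq0,\quad x\in\Omega,\tag{1}$$
where $\Omega$ is a convex subset of a Euclidean space, $f$ is convex, and $A$ is concave in the semidefinite order. Its modified barrier function is
$$F(x,U;k)=f(x)-\tfrac1k\langle U,\ln(I+kA(x))\rangle,$$
defined for $x\in\Omega$ with $I+kA(x)\succ0$. We assume the following.

1. The program has an optimal solution $x^*$, of value $f^*$.
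2. There is $U^*\succeq0$ with $\operatorname{tr}U^*\le\frac12$ and $f(x)-\langle U^*,A(x)\rangle\ge f^*$ on $\Omega$.
3. $F(\cdot,U;k)$ has a minimizer for every $U\succ0$.

Any known bound on $\operatorname{tr}U^*$ can be brought to $\frac12$ by scaling $f$. As in [2], we measure error by
$$\varphi(x)=\max\{f(x)-f^*,\ -\lambda_{\min}(A(x))\}.$$
Replacing $(f,A)$ by $(kf,kA)$ turns $(k,\epsilon)$ into $(1,\theta)$. From now on $k=1$, and we omit it.

A *multiplier rule* is a deterministic procedure that knows $d$, $\theta$, and $\Omega$. At each step it chooses $U\succ0$ and receives some minimizer $x$ of $F(\cdot,U)$, together with $f(x)$ and $A(x)$. At the end it names any point of $\Omega$. Let $T_P(d,\theta)$ be the least number of steps with which a rule can guarantee $\varphi\le\theta$ for all such programs and all choices of minimizers.

We treat a second problem at the same time. Put
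$$S_0=\{U\succeq0:\operatorname{tr}U\le1\},\qquad S_1=\{U\succeq0:\operatorname{tr}U=1\}.$$
Call a continuous convex function $H$ on $S_1$ *entropy-smooth* if it is differentiable on the relative interior and its tangent affine functions $\ell_Q$ satisfy
$$\ell_Q(U)\le H(U)\le\ell_Q(U)+D(U\|Q)\qquad(U,Q\succ0).\tag{2}$$
A first-order method obtains $\ell_Q$ at positive definite points $Q\in S_1$ of its choice. Let $T_E(d,\theta)$ be the least number of evaluations with which a deterministic method can always find $W\in S_1$ with $H(W)\le\min H+\theta$.

**Theorem 1** *There are absolute constants $c,C,d_0>0$ such that, for $d\ge d_0$ and $d^{-4}\le\theta\le10^{-4}$, both $T_P(d,\theta)$ and $T_E(d,\theta)$ lie between $c\nu/\ln^2d$ and $C\nu\ln^3d$, where*
$$\nu=\min\{\theta^{-1},\ d^{1/4}\theta^{-1/2},\ d^{2/3}\theta^{-1/3}\}.$$

The first two propositions connect the two problems. For a program (1), define $H(U)=-\min_xF(x,U)$. If $x$ is the minimizer returned at $Q$, put $\ell_Q(U)=-F(x,U)$. Comparison with $x^*$ gives $H\ge-f^*$.

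**Proposition 1 [smoothness]** *Under assumption 3 alone, $H$ is convex and differentiable on the positive definite cone, and (2) holds there.*

*Proof* The function $H$ is a maximum of affine functions, and $\ell_Q$ supports it at $Q$. The function $\operatorname{tr}(U\ln U-U\ln Y)$ is jointly convex and nonincreasing in $Y$. Hence $\operatorname{tr}U\ln U+F(x,U)$ is jointly convex in $(x,U)$. Minimizing over $x$ shows that $\operatorname{tr}U\ln U-H(U)$ is convex.

Two finite convex functions with a differentiable sum are both differentiable. Thus $\ell_Q$ is the tangent of $H$. The gradient inequality for $\operatorname{tr}U\ln U-H(U)$ is the upper bound in (2). ∎

**Proposition 2 [averaging]** *Suppose the functions $\ell_s$ associated with minimizers $x^s$ satisfy $\min_{S_0}\max_s\ell_s\ge-f^*-\theta/2$. Then a convex combination $\bar x$ of the $x^s$, with weights determined by the $\ell_s$, has $\varphi(\bar x)\le\theta$.*

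*Proof* The minimax theorem gives convex weights $\pi_s$ with $\sum\pi_s\ell_s\ge-f^*-\theta/2$ on $S_0$. Let $\bar x=\sum\pi_sx^s$. Since $\ln(I+A)\preceq A$, convexity of $f$ and concavity of $A$ give
$$f(\bar x)-\langle U,A(\bar x)\rangle\le f^*+\theta/2\qquad(U\in S_0).$$
With $v=\max\{0,-\lambda_{\min}(A(\bar x))\}$, this says $f(\bar x)-f^*+v\le\theta/2$. Assumption 2 gives $f(\bar x)-f^*\ge-v/2$, so $v\le\theta$. ∎

For diagonal $A$, the update in the next algorithm is the one analyzed in [2].

**Algorithm 1**

1. Initialization: $s=0$, $U^0=I/d$.
2. Primal update: $x^{s+1}\in\operatorname{argmin}F(\cdot,U^s)$.
3. Dual update: $U^{s+1}=\exp[\ln U^s-\ln(I+A(x^{s+1}))]$.
4. Iteration: increase $s$ and return to step 2.

Checking the extreme points of $S_0$ shows that
$$D(U\|I/d)\le\ln d\qquad(U\in S_0).\tag{3}$$

**Proposition 3 [basic rate]** *The mean $\bar x$ of $x^1,\dots,x^T$ satisfies $\varphi(\bar x)\le2\ln d/T$.*

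*Proof* Write $\ell_s=\ell_{U^s}$. The dual update and (2) give, for $U\succeq0$,
$$\ell_s(U)+D(U\|U^s)-D(U\|U^{s+1})=\ell_s(U^{s+1})+D(U^{s+1}\|U^s)\ge-f^*.$$
Sum over $s<T$, apply (3), and use equal weights in the proof of Proposition 2. ∎

## Faster multiplier updates

In this section $S=S_0$ for programs and $S=S_1$ for entropy-smooth functions. An *evaluation* is the computation of one $\ell_Q$. Let $\mathcal M$ be the maximum of all the affine functions found so far. Put $\Psi(Z)=2\operatorname{tr}Z^{1/2}$. This function is strictly concave, has gradient $Z^{-1/2}$ at $Z\succ0$, and takes values in $[0,2\sqrt d]$ on $S$.

The following algorithm tests a level $\lambda$ with a tolerance $\zeta>0$. It maintains the shrinking set
$$K=\{U\in S:\mathcal M(U)\le\lambda\}.$$
After every evaluation it checks whether $\min_S\mathcal M\ge\lambda$, and stops if so. While it runs, $K$ therefore contains a positive definite matrix.

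**Algorithm 2**

1. Initialization: evaluate at $I/d$. Set $P=\operatorname{argmax}_K\Psi$ and $\Delta=\ln d$.
2. Start of a phase: if $\Delta\le\zeta$, return $P$. Otherwise set $V=P$ and $\alpha=1$.
3. Primal update: take the center $Z=z(K)$ and a step size $a$. Evaluate at $Q=(V+aZ)/(\alpha+a)$, update $K$, and let $Z^+$ be its new center.
4. Dual update: if the step is accepted, replace $(V,\alpha)$ by $(V+aZ^+,\alpha+a)$.
5. Iteration: if $\alpha<4$, return to step 3. Otherwise set $P=V/\alpha$, halve $\Delta$, and return to step 2.

A rejected step still shrinks $K$. To specify the center, the step size, and acceptance, we use a scaling that is fixed during each phase:
$$B=(P^{-1/2}+\sqrt d\,I)^{-1},\qquad\hat X=B^{-1/2}XB^{-1/2}.$$

**Rule I.** The center $z(K)$ minimizes over $K$ the function
$$R(Z)=D(I+\hat Z\|I)-4\ln d\cdot\Psi(Z).$$
The phase is divided into epochs. The $j$th step of an epoch has size
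$$a_j=\min\{\sqrt\tau,\ j\tau\sqrt d/2\},\qquad\tau=\frac{\Delta}{96\sqrt d\ln^2d}.$$
It is accepted if $R(Z^+)\le R(Z_0)+\frac18$, where $Z_0$ is the center at the start of the epoch. A rejected step ends the epoch.

**Rule II.** Let $G$ be a standard Gaussian vector in the space of symmetric matrices. Let $Z_G$ maximize $\langle G,\hat Z\rangle+8\sqrt d\,\Psi(Z)$ over $K$, and put $z(K)=\mathbb E Z_G$. Every step has size $a=(\Delta/(2d^2))^{1/3}$. It is accepted if $\|\hat Z^+-\hat Z\|_F\le ad$.

**Theorem 2** *Let $d\ge20$ and $0<\theta\le1$. Algorithm 2, combined with a search over $\lambda$, solves either problem of Theorem 1 to accuracy $\theta$. The number of evaluations is*
$$O\big((\sqrt d+d^{1/4}\theta^{-1/2})\ln^3(d/\theta)\big)\quad\text{under Rule I},$$
$$O\big(d^{2/3}\theta^{-1/3}\ln^{1/2}(d/\theta)\big)\quad\text{under Rule II}.$$

The proof uses a lemma and three propositions. Call a positive definite $P\in S$ a *$\Delta$-anchor* if
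$$H(P)\le\lambda+\Delta,\qquad\langle U,P^{-1/2}\rangle\le3\sqrt d\quad\text{for all }U\in K.$$
The second condition keeps $P$ from being too small in any direction that a member of $K$ uses. It implies
$$\operatorname{tr}\hat U\le4\sqrt d\qquad(U\in K).\tag{4}$$
The *defect* of an accepted step is $D(V+aZ^+\|V+aZ)$, with $V$ taken before the update.

**Proposition 4 [anchors]** *The initial $P$ is a $(\ln d)$-anchor. If a completed phase starts from a $\Delta$-anchor and its defects sum to at most $\Delta$, it produces a $(\Delta/2)$-anchor.*

*Proof* At a singular matrix, $\Psi$ has slope $+\infty$ toward any positive definite matrix. Hence the initial $P$, the centers of Rule I, and the matrices $Z_G$ are positive definite. Optimality of the initial $P$ gives $\langle U,P^{-1/2}\rangle\le\operatorname{tr}P^{1/2}\le\sqrt d$ on $K$. Also $H(P)\le\lambda+\ln d$ by (2) and (3).

We claim that in a phase started from an anchor, every center satisfies
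$$\langle U,z(K)^{-1/2}\rangle\le2\sqrt d\qquad(U\in K).\tag{5}$$
For Rule I, write $R_1(Z)=D(I+\hat Z\|I)$. From $(1+t)\ln(1+t)-t\le t\ln(1+t)$, (4), and $1+4\sqrt d\le d$, we get
$$0\le R_1\le4\sqrt d\ln d\quad\text{on }K.\tag{6}$$
Optimality of $Z=z(K)$ and convexity of $R_1$ give
$$4\ln d\,\langle Z^{-1/2},U-Z\rangle\le R_1(U)-R_1(Z)\le4\sqrt d\ln d,$$
which proves (5).

For Rule II, optimality gives
$$8\sqrt d\,\langle Z_G^{-1/2},U-Z_G\rangle\le\langle G,\hat Z_G-\hat U\rangle.$$
The matrix $G$ is the symmetric part of a square matrix of independent standard normal variables, so $\mathbb E\|G\|\le2\sqrt d$ [22]. By (4), the right side has mean at most $8d$. Jensen's inequality now gives (5).

For an accepted step, apply (2) at $Q$ and use $\ell_Q(Z^+)\le\lambda$ and the homogeneity of $D$:
$$(\alpha+a)H\Big(\frac{V+aZ^+}{\alpha+a}\Big)\le\alpha H(V/\alpha)+a\lambda+D(V+aZ^+\|V+aZ).$$
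Thus $\alpha[H(V/\alpha)-\lambda]$ increases by at most the defect. At the end of the phase it is at most $2\Delta$, and $\alpha\ge4$. Moreover $V/\alpha\succeq\frac34\bar Z$, where $\bar Z$ is a convex combination of accepted centers. Each of them satisfies (5) on the final $K$. Therefore $\langle U,(V/\alpha)^{-1/2}\rangle\le2\sqrt{4d/3}\le3\sqrt d$ there. ∎

To bound the defects, let $g_M$ be the Hessian form of $\operatorname{tr}M\ln M$, so that
$$D(M+X\|M)=\int_0^1(1-t)\,g_{M+tX}(X)\,dt.\tag{7}$$
In an eigenbasis of $M$ we have $g_M(X)=\sum X_{ij}^2/L_{ij}$, where $L_{ij}$ is the logarithmic mean of the $i$th and $j$th eigenvalues. The inverse quadratic form is
$$g_M^*(Y)=\sum Y_{ij}^2L_{ij}=\int_0^1\operatorname{tr}(M^{1-s}YM^sY)\,ds.$$
It is nondecreasing in $M$. Hence $g_M$ is nonincreasing in $M$, and $g_{tM}=g_M/t$.

**Lemma 1** *For $Z\in S$ and every symmetric $X$,*
$$g_P(X)\le\|\hat X\|_F^2,\qquad g_{P+Z/\sqrt d}(X)\le2\ln d\cdot g_{I+\hat Z}(\hat X).$$

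*Proof* Put $\check Y=B^{1/2}YB^{1/2}$. Since $\langle Y,X\rangle=\langle\check Y,\hat X\rangle$, it suffices to prove the reverse inequalities for the inverse forms. The logarithmic mean is at least the geometric mean, and $B\preceq P^{1/2}$. Hence
$$\|\check Y\|_F^2=\operatorname{tr}(BYBY)\le g_P^*(Y),$$
which gives the first assertion.

Let $\omega=d^{-1/2}$ and $M=P+\omega Z$. Note that $Z\preceq I$ and $B\preceq\omega I$. For $0\le s\le\frac12$,
$$M^{1-s}\succeq(\omega Z)^{1-s}\succeq\omega^{1-s}Z,\qquad M^s\succeq P^s\succeq B^{2s}\succeq\omega^{2s-1}B.$$
Consequently
$$g_M^*(Y)\ge\operatorname{tr}(ZYBY)\int_0^{1/2}\omega^s\,ds\ge\frac{\operatorname{tr}(ZYBY)}{\ln d}.$$
The logarithmic mean is at most the arithmetic mean, so
$$g^*_{I+\hat Z}(\check Y)\le\operatorname{tr}\big((I+\hat Z)\check Y^2\big)=\operatorname{tr}(BYBY)+\operatorname{tr}(ZYBY)\le(1+\ln d)\,g_M^*(Y).\qquad∎$$

**Proposition 5 [Rule I]** *In a phase started from a $\Delta$-anchor, the defects sum to at most $\Delta$, and there are $O(\sqrt d\ln d+d^{1/4}\Delta^{-1/2}\ln^2d)$ steps.*

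*Proof* Let $Z$ be a center and $Z'$ a later center of the phase. The sets $K$ are nested, so $\langle\nabla R(Z),Z'-Z\rangle\ge0$. Since $-\Psi$ is convex, it follows that
$$D(I+\hat Z'\|I+\hat Z)\le R(Z')-R(Z).\tag{8}$$
In particular, $R$ is nondecreasing along the centers. By (6), its total increase is at most $12\sqrt d\ln d$.

Fix an epoch. Put $M_0=I+\hat Z_0$, and let $M=I+\hat Z$ for an accepted center $Z$ of the epoch. Then $D(M\|M_0)\le\frac18$. Passing to diagonal parts in any orthonormal basis does not increase $D$, as one sees by averaging over conjugations by diagonal sign matrices. Thus, for a unit vector $v$ and $t=v^TMv/v^TM_0v$,
$$(v^TM_0v)(t\ln t-t+1)\le\tfrac18.$$
Since $v^TM_0v\ge1$, this forces $\frac12\le t\le2$. Therefore
$$\tfrac12M_0\preceq I+\hat Z\preceq2M_0\tag{9}$$
for every $Z$ in the convex hull $\mathcal Z$ of $Z_0$ and the accepted centers of the epoch.

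Suppose the $j$th step is accepted, and put $X=Z^+-Z$. By (7)–(9),
$$g_{M_0}(\hat X)\le4[R(Z^+)-R(Z)].$$
Lemma 1 and (9) then give
$$g_{P+\bar Z/\sqrt d}(X)\le16\ln d\,[R(Z^+)-R(Z)]\qquad(\bar Z\in\mathcal Z).$$
Let $\sigma_j=a_1+\dots+a_j$. Since $a_i\ge ia_j/j$ for $i\le j$, we have $\sigma_j\ge ja_j/2$, and hence $a_j^2\le\tau\min\{1,\sigma_j\sqrt d\}$.

Each matrix on the segment from $V+a_jZ$ to $V+a_jZ^+$ dominates, for some $\bar Z\in\mathcal Z$,
$$P+\sigma_j\bar Z\succeq\frac{a_j^2}{\tau}\,(P+\bar Z/\sqrt d).$$
By (7), the defect is at most $8\tau\ln d\,[R(Z^+)-R(Z)]$. The sum over the phase is at most $96\tau\sqrt d\ln^2d=\Delta$.

Each epoch ended by a rejection raises $R$ by more than $\frac18$, so there are at most $1+96\sqrt d\ln d$ epochs. Each has at most one rejected step and at most $2/\sqrt{\tau d}$ steps of size below $\sqrt\tau$. The whole phase has at most $1+3/\sqrt\tau$ accepted steps of size $\sqrt\tau$. Adding these counts proves the claim. ∎

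**Proposition 6 [Rule II]** *In a phase started from a $\Delta$-anchor, the defects sum to at most $\Delta$, and there are $O(a^{-1}\sqrt{\ln(68/a)})$ steps.*

*Proof* Since $a\le1$, at most $4/a$ steps are accepted. By (7), Lemma 1, and $V\succeq P$, each defect is at most $a^4d^2/2$. The sum is at most $2a^3d^2=\Delta$.

Let $\Phi_K(G)$ be the maximum value in Rule II. It is convex and Lipschitz in $G$, with gradient $\hat Z_G$. Gaussian integration by parts gives $\widehat{z(K)}=\mathbb E[G\,\Phi_K(G)]$.

Let $y(G)\ge0$ be the decrease of $\Phi_K(G)$ in one step. By (4), the sum of these decreases over the phase is at most $8\sqrt d\,\|G\|+16d$. This bound has mean at most $32d$. Its $L^2$ norm is at most $34d$, because $\operatorname{Var}\|G\|\le1$ by the Gaussian Poincaré inequality.

For $\|Y\|_F=1$, the variable $\xi=\langle G,Y\rangle$ is standard normal, and $\mathbb E(\xi-t)_+^2\le e^{-t^2/2}$ for $t\ge0$. Hence
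$$\langle\hat Z-\hat Z^+,Y\rangle=\mathbb E[\xi y]\le t\,\mathbb Ey+34d\,e^{-t^2/4}.$$
Take $t=2\sqrt{\ln(68/a)}$, so that the last term equals $ad/2$. A rejected step then has $\mathbb Ey>ad/(2t)$. There are at most $64t/a$ such steps. ∎

*Proof of Theorem 2* By Propositions 4–6, a level test ends either with $\min_S\mathcal M\ge\lambda$ or with $H(P)\le\lambda+\zeta$.

We maintain numbers $\underline\lambda,\Gamma$ and a positive definite $W\in S$ such that
$$\underline\lambda\le\min_S\mathcal M,\qquad H(W)\le\underline\lambda+\Gamma.$$
By (2) and (3), we can start with $\underline\lambda=\min_S\ell_{I/d}$ and $\Gamma=2\ln d$. Test $\lambda=\underline\lambda+\Gamma/3$ with $\zeta=\Gamma/3$. Either outcome allows $\Gamma$ to be replaced by $2\Gamma/3$.

Stop when $\Gamma\le\theta/2$. For an entropy-smooth function, $W$ is the required point. For a program, $\min_S\mathcal M\ge H(W)-\theta/2\ge-f^*-\theta/2$, and Proposition 2 applies.

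There are $O(\ln^2(d/\theta))$ phases in all, each with $\Delta>\theta/6$. The terms in $\Delta^{-1/2}$ and $\Delta^{-1/3}$ sum geometrically within each test, and again over the tests. This gives the stated counts. ∎

## Limits on every multiplier update

Put $\Lambda=56\ln d$ and $\eta=\Lambda/d$.

**Theorem 3** *Let $r,n$ be integers with $1\le r\le d/\Lambda^2$ and $1\le n\le d/10$, and put*
$$\varepsilon=\frac1{2400\,rn^2\max\{1,r^2\eta\}}.$$
*For every multiplier rule using at most $rn$ steps, there are a program and a choice of minimizers for which its output has $\varphi\ge\varepsilon$. The program is strictly feasible, $f=0$, $A$ is linear, and $\Omega$ is a simplex. Likewise, every deterministic first-order method using fewer than $rn$ evaluations has error at least $\varepsilon$ on some entropy-smooth function.*

We construct the program while the rule runs. Since $f=0$, we may normalize each query to have $\operatorname{tr}U=1$. The subproblem is to maximize the concave function
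$$J(A)=\langle U,\ln(I+A)\rangle$$
over a convex set of matrices, all of which will satisfy $\|A\|\le\frac12$. With $R_t=((1+t)I+A)^{-1}$, the gradient and negative Hessian form of $J$ are
$$V(A)=\int_0^\infty R_tUR_t\,dt,\qquad m_A(X)=2\int_0^\infty\operatorname{tr}(UR_tXR_tXR_t)\,dt.$$
In particular, $V(A)\succ0$ and $\operatorname{tr}V(A)=\langle U,(I+A)^{-1}\rangle\in[\frac23,2]$.

The next lemma controls the effect of adding one off-diagonal term.

**Lemma 2** *Let $w,e$ be orthogonal unit vectors, $0<\gamma\le\frac1{10}$, and $N=\gamma(we^T+ew^T)$. Let $\mathcal O$ and $\mathcal B\neq\emptyset$ be compact convex sets. Suppose $A^0$ and $A^1$ maximize $J$ over*
$$\operatorname{conv}(\mathcal O\cup\mathcal B)\quad\text{and}\quad\operatorname{conv}(\mathcal O\cup(\mathcal B+N)),$$
*respectively, and that both sets lie in $\{\|A\|\le\frac12\}$. Write $V^i=V(A^i)$. If $\langle V^0,N\rangle=0$, then*
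$$\langle V^1,N\rangle\ge-16\gamma^2\,(w^TV^1w+e^TV^0e).$$

*Proof* Put $X=A^1-A^0$. Let $|\cdot|^2$ be the average of $m_A$ over the segment $[A^0,A^1]$, and let $(\cdot,\cdot)$ be its bilinear form. Then $\langle V^0-V^1,Y\rangle=(X,Y)$ for every $Y$.

For some $\mu_0,\mu_1\in[0,1]$, the matrix $A^0+\mu_0N$ lies in the second set and $A^1-\mu_1N$ lies in the first. Adding the two optimality conditions gives
$$|X|^2\le-\mu_0\langle V^1,N\rangle=\mu_0(X,N).$$
Hence $|X|\le|N|$ and $-\langle V^1,N\rangle\le|N|^2$.

It remains to estimate $|N|$. Since $R_t\preceq2I$,
$$m_A(N)\le4\langle V(A),N^2\rangle=4\gamma^2\,(w^TV(A)w+e^TV(A)e).\tag{10}$$
Let $A'$ be another point of the segment, with resolvent $R_t'$, and put $Y=A'-A$. Then $R_t=R'_t+R_tYR'_t$. For a unit vector $v$,
$$\|U^{1/2}R_tYR'_tv\|^2\le\frac{\operatorname{tr}(UR_tY^2R_t)}{(t+\frac12)^2}\le6\operatorname{tr}(UR_tYR_tYR_t),$$
because $R_t\succeq(t+\frac32)^{-1}I$. Integration gives
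$$v^TV(A)v\le2v^TV(A')v+6m_A(Y)\le2v^TV(A')v+6m_A(X).$$
Use this in (10) with $(v,A')=(w,A^1)$ and $(e,A^0)$, and average over the segment:
$$|N|^2\le8\gamma^2(w^TV^1w+e^TV^0e)+48\gamma^2|X|^2.$$
Since $|X|\le|N|$ and $48\gamma^2\le\frac12$, the result follows. ∎

We now describe the construction. Let $T=rn$, adding queries if the rule makes fewer. Divide the times into $r$ blocks of length $n$, and write $t=(b,j)$ for the $j$th time of block $b$. Define
$$\gamma=\frac1{600\,n^{3/2}\max\{1,r^2\eta\}},\qquad\sigma=\frac\gamma{r\sqrt n}=4\varepsilon,\qquad\delta=50\gamma^2\eta,$$
$$h_t=\delta\,[2n(r-b)+n+1-j],\qquad c_j=16\gamma^2(n+1-j),\qquad\rho_b=2\gamma\eta(r-b).$$
Substituting the bounds on $r$ and $n$ gives
$$\delta\le h_t\le\frac\sigma6,\qquad\frac{c_j}{2r}\le\frac\sigma6,\qquad\rho_b\,\eta\sqrt{T\Lambda}\le\frac\gamma6,\qquad h_t+c_j+\rho_b+\gamma\le\frac12.\tag{11}$$

Fix a subspace $\mathcal W\subset\mathbb R^d$ of dimension $\lfloor d/2\rfloor$. To *draw* a unit vector from a subspace of dimension $p$, choose an orthonormal basis and use independent, equally likely coefficients $\pm p^{-1/2}$.

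At the start of block $b$, draw $w_b$ from $\mathcal W\cap\{w_1,\dots,w_{b-1}\}^\perp$. Define
$$\mathcal L_b=\operatorname{span}\{we^T+ew^T:\ w\in\mathcal W,\ w\perp w_1,\dots,w_b,\ e\in\mathcal W^\perp\}.$$
These spaces decrease with $b$. At time $t=(b,j)$, answer the query $U_t$ as follows.

1. Put $\mathcal O_t=\operatorname{conv}\{C_1,\dots,C_{t-1}\}$ and
$$\mathcal B_t=\{h_tI+c_jw_bw_b^T+G:\ G\in\mathcal L_b,\ \|G\|_F\le\rho_b\}.$$
Maximize $J$ over $\operatorname{conv}(\mathcal O_t\cup\mathcal B_t)$, and let $V_t^0$ be the gradient at the maximizer.
2. Draw $e_t$ from the subspace of $\mathcal W^\perp$ orthogonal to $V_t^0w_b$, and to $e_s$ and $V_sw_b$ for all earlier $s$ in the block. Put $N_t=\gamma(w_be_t^T+e_tw_b^T)$.
3. Let $A_t$ maximize $J$ over $\operatorname{conv}(\mathcal O_t\cup(\mathcal B_t+N_t))$, and let $V_t$ be the gradient there.
4. Write $A_t$ as a convex combination of $C_1,\dots,C_{t-1}$ and one matrix
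$$C_t=h_tI+c_jw_bw_b^T+N_t+G_t\in\mathcal B_t+N_t.$$
Return the coefficients as the minimizer, together with $A_t$.

Every vector is drawn from a subspace of dimension at least $d/4$. By (11), all matrices in these sets have norm at most $\frac12$. For $s$ in block $b$, let $X_s$ be the orthogonal projection of $V_s$ onto $\mathcal L_b$.

**Proposition 7 [choice of directions]** *There is an outcome of the draws with the following properties. For every time $s$, every time $t$ in a later block $b(t)$, and $X\in\{X_s,G_s\}$,*
$$e_s^TV_s^0e_s\le2\eta,\qquad w_{b(t)}^TV_sw_{b(t)}\le2\eta,\qquad|w_{b(t)}^TXe_t|\le\eta\|X\|_F.\tag{12}$$
*Moreover, for every $s$, the sum over all such $t$ satisfies*
$$\Big|\sum_tw_{b(t)}^TG_se_t\Big|\le\eta\sqrt{T\Lambda}\,\|G_s\|_F.\tag{13}$$

*Proof* Suppose $M\succeq0$ is determined before $v$ is drawn. For each unit eigenvector $u$ of $M$, Hoeffding's inequality gives $\Pr\{(u^Tv)^2>\eta\}\le2e^{-d\eta/8}=2d^{-7}$. Thus $v^TMv\le\eta\operatorname{tr}M$, except with probability at most $2d^{-6}$.

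This gives the first two inequalities of (12). For the third, apply it to $w=w_{b(t)}$ with $M=X^2$, and then to $e_t$ with $M=Xww^TX$.

Given the past, each summand in (13) has a symmetric distribution. Replace it by zero whenever its modulus exceeds $\eta\|G_s\|_F$. The resulting variables are bounded martingale differences. By Azuma's inequality, their sum violates (13) with probability at most $2e^{-\Lambda/2}\le2d^{-6}$. When (12) holds, no summand has been replaced.

We have excluded at most $7T^2$ events, and $14T^2d^{-6}<1$. ∎

Fix such an outcome.

**Proposition 8 [consistency]** *For all $s,t\le T$,*
$$\langle V_s,C_t\rangle\le\langle V_s,A_s\rangle,\qquad\gamma^2\eta\operatorname{tr}V_s\le\langle V_s,A_s\rangle.$$

*Proof* For $t\le s$, the first inequality is an optimality condition for $A_s$. Let $s=(b,j)$. Optimality against all of $\mathcal B_s+N_s$, together with Lemma 2, (12), and $\operatorname{tr}V_s\ge\frac23$, gives
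$$\langle V_s,A_s\rangle\ge(h_s-48\gamma^2\eta)\operatorname{tr}V_s+(c_j-16\gamma^2)\,w_b^TV_sw_b+\rho_b\|X_s\|_F.\tag{14}$$
Since $h_s\ge\delta$ and $c_j\ge16\gamma^2$, the second inequality follows.

Suppose $t=(b,j')$ with $j'>j$. Then $h_t\le h_s-\delta$ and $c_{j'}\le c_j-16\gamma^2$. Also $\langle V_s,N_t\rangle=0$ and $\langle V_s,G_t\rangle\le\rho_b\|X_s\|_F$. Hence $\langle V_s,C_t\rangle$ is at most the right side of (14).

Suppose $t=(b',j')$ with $b'>b$. Then $h_t\le h_s-(n+1)\delta$, and (12) gives
$$c_{j'}\,w_{b'}^TV_sw_{b'}\le32n\gamma^2\eta\le n\delta\operatorname{tr}V_s.$$
Both $N_t$ and $G_t$ belong to $\mathcal L_b$, so
$$\langle V_s,N_t+G_t\rangle=\langle X_s,N_t+G_t\rangle\le(2\gamma\eta+\rho_{b'})\|X_s\|_F\le\rho_b\|X_s\|_F.$$
Again (14) gives the result. ∎

**Proposition 9 [separation]** *There is $U^\circ\in S_1$ with $\langle U^\circ,C_s\rangle\le-\sigma/2$ for every $s$.*

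*Proof* Let $y_b=n^{-1/2}\sum_je_{(b,j)}$, a unit vector in $\mathcal W^\perp$, and put
$$U^\circ=\frac1{2r}\sum_{b=1}^r(w_b-y_b)(w_b-y_b)^T.$$
For $s=(b,j)$, direct calculation gives
$$\langle U^\circ,C_s\rangle=h_s+\frac{c_j}{2r}-\sigma-\frac1{r\sqrt n}\sum_tw_{b(t)}^TG_se_t,$$
where $t$ runs over the later blocks. By (11) and (13), each of the three terms other than $-\sigma$ is at most $\sigma/6$. ∎

*Proof of Theorem 3* Let $\Omega$ be the unit simplex of $\mathbb R^{T+4}$, and pad the returned coefficient vectors with zeros. The rule's output $\bar x$ has an index $i>T$ with $\bar x_i\le\frac14$. Set $C_i=\gamma^2\eta I$, set the other three unassigned matrices equal to $-\frac12I$, and define $A(x)=\sum_tx_tC_t$.

This program is strictly feasible and satisfies assumptions 1–3 with $U^*=0$. By Proposition 8 and concavity of $J$, every answer given was a true minimizer for this program. By Proposition 9,
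$$\lambda_{\min}(A(\bar x))\le\langle U^\circ,A(\bar x)\rangle\le-\frac34\cdot\frac\sigma2+\frac14\cdot\frac\sigma6\le-\varepsilon.$$

For a first-order method, answer the first $T-1$ queries with the functions $\langle\,\cdot\,,\ln(I+A_t)\rangle$. Take as the last query a positive definite $U_T\in S_1$ within trace-norm distance $\sigma/4$ of the output $W$. Define
$$H(U)=\max\{\langle U,\ln(I+A)\rangle:\ A\in\operatorname{conv}\{C_1,\dots,C_T\}\}.$$
This function is entropy-smooth by Proposition 1, and it is 1-Lipschitz in the trace norm. Proposition 8 shows that the answers are its tangent functions. It also gives $\langle V_T,A_T\rangle\ge0$, so concavity of $J$ yields $H(U_T)\ge J(0)=0$. Thus $H(W)\ge-\sigma/4$. On the other hand, $\ln(I+A)\preceq A$ and Proposition 9 give $H(U^\circ)\le-\sigma/2$. ∎

*Proof of Theorem 1* If $\theta\ge d^{-1/2}$, then $\nu=\theta^{-1}$. The upper bound follows from Proposition 3 for programs, and from the mirror descent bound $\ln d/T$ of [8, 9] for functions. If $\theta<d^{-1/2}$, then $\sqrt d\le d^{1/4}\theta^{-1/2}\le\theta^{-1}$, and Theorem 2 applies with $\ln(d/\theta)\le5\ln d$.

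For the lower bound, put $M=1/(2500\,\theta)\ge4$, $m=d/\Lambda$, and $n_0=\lfloor d/10\rfloor$. Choose $d_0$ so that $1\le\sqrt m\le d/\Lambda^2$ for $d\ge d_0$. By Theorem 3, both complexities are at least $rn$ for any admissible pair with $rn^2\max\{1,r^2/m\}\le M$. There are three cases.

1. If $M\le\sqrt m$, take $r=\lfloor M\rfloor$ and $n=1$. Then $rn\ge M/2$.
2. If $\sqrt m<M\le n_0^2\sqrt m$, take $r=\lfloor\sqrt m\rfloor$ and $n=\lfloor M^{1/2}m^{-1/4}\rfloor$. Then $rn\ge m^{1/4}M^{1/2}/4$.
3. Otherwise take $n=n_0$ and $r=\lfloor\min\{(Mm/n_0^2)^{1/3},\,d/\Lambda^2\}\rfloor$. Then $rn\ge\frac12\min\{(Mmn_0)^{1/3},\,dn_0/\Lambda^2\}$.

Since $\theta\ge d^{-4}$ implies $\nu\le d^2$, each case gives $rn\ge c\nu/\ln^2d$. ∎

## Concluding remarks

Up to logarithmic factors, the matrix form of the update studied by Jensen and Polyak is optimal in the worst case for about the first $\sqrt d$ subproblems. Beyond that point, the best attainable value of $k\epsilon$ behaves like $\sqrt d/T^2$ until $T$ is about $d^{3/2}$, and like $d^2/T^3$ until $T$ is about $d^2$.

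The two halves of the proof account for the middle regime in the same way. Rule I may have to restart its acceleration about $\sqrt d$ times. The hard program reveals about $\sqrt d$ directions one after another, and each carries its own Euclidean problem. The second transition occurs when the length of these problems reaches the length of a matrix row.

The analysis leaves several matters open. The powers of $\ln d$ in Theorem 1 do not match. The lower bound is built adaptively from nondiagonal matrices, so it covers neither randomized rules nor programs with only scalar constraints. The constants are large, and we have not bounded the work of computing the centers: Rule I solves an auxiliary convex program at each step, and Rule II takes a Gaussian average of such solutions. Finally, as in [2], every subproblem is assumed to be solved exactly.
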